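\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\epsi}{\varepsilon}
\newcommand{\Rz}{\mathbb R}
\newcommand{\Zz}{\mathbb Z}
\newcommand{\e}{\mathrm e}
\newcommand{\calD}{\mathcal D}
\newcommand{\GD}{G_{\rm DG}}
\newcommand{\Lip}{\operatorname{Lip}}

\begin{document}

\title[Separately convex penalization]{Separately convex penalization of\\ doubly nonlinear flows: the Osgood threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Brezis-Ekeland-Nayroles functional of a convex gradient flow is convex in the control and in the state separately. We ask whether a real-valued penalty with this property exists when the dissipation is not quadratic. For uniformly convex dissipations of quadratic growth on a Hilbert space, we construct one whenever the gradient of the energy has an Osgood modulus of continuity. For every concave modulus $\omega(r)\geq r$ violating the Osgood condition, we give a finite-dimensional flow with this modulus for which none exists. Its energy is convex, its dissipation is arbitrarily close to quadratic, and its solutions depend Lipschitz continuously on the control. For $\Lambda$-Lipschitz gradients, the best separately convex minorant of the De Giorgi functional loses, in the worst case, a factor exponential in $\Lambda$.
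\end{abstract}

\maketitle

\section{Introduction}

The subject of this note is the optimal control problem
\begin{equation}\label{eq:oc}
\min\{F(u,y)\ :\ y\in S(u)\},
\end{equation}
where the control $u$ and the state $y$ take values in a Hilbert space $H$, and $S(u)$ is the set of solutions of the doubly nonlinear flow
\begin{equation}\label{eq:flow}
\partial\psi(y')+\partial\phi(y)\ni u\quad\text{a.e. in }(0,T),\qquad y(0)=y_0.
\end{equation}
{\sc Portinale \& Stefanelli} \cite{PS} approximate \eqref{eq:oc} by minimizing
\[
E_\epsi=F+\epsi^{-1}G,
\]
where the {\it constraining functional} $G\geq0$ vanishes exactly on solutions. For $\psi=\|\cdot\|^2/2$ and convex $\phi$, one choice is the functional of {\sc Brezis \& Ekeland} \cite{BE} and {\sc Nayroles} \cite{Nay},
\[
G_{\rm BEN}(u,y)=\int_0^T\big(\phi(y)+\phi^*(u-y')-(u,y)\big)\dt+\frac12\|y(T)\|^2-\frac12\|y_0\|^2 .
\]
Its advantage, stressed in \cite{PS}, is that it is {\it separately convex}. If $F$ is convex, each step of an alternate minimization of $E_\epsi$ is then a convex problem.

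For nonquadratic $\psi$, two functionals are offered in \cite{PS}. The De Giorgi functional $\GD$, recalled in \eqref{eq:DG} below, is in general not convex in $y$. The doubly nonlinear version of $G_{\rm BEN}$ from \cite{Ste} needs a third unknown trajectory. We ask whether {\it any} real-valued constraining functional of $(u,y)$ alone can be separately convex. It need not be an integral, nor even be continuous.

Let $\psi$ be uniformly convex with quadratic growth, and let $\nabla\phi$ have a concave modulus of continuity $\omega(r)\geq r$. We prove that such a functional exists for all flows in this class if and only if $\omega$ fulfills the condition of {\sc Osgood} \cite{Osg},
\begin{equation}\label{eq:osgood}
\int_0^1\frac{\mathrm dr}{\omega(r)}=\infty .
\end{equation}
Under \eqref{eq:osgood}, the energy may be nonconvex and may contain an additional unbounded nonnegative quadratic form, and the penalization converges (Theorem~\ref{thm:pos}). If \eqref{eq:osgood} fails, there is a finite-dimensional counterexample in which $\phi$ is convex, $S$ is single-valued and Lipschitz continuous, and $\nabla\psi-\mathrm{id}$ has an arbitrarily small Lipschitz constant (Theorem~\ref{thm:neg}). For a quadratic target $F$ and a segment of admissible controls, every real-valued, separately convex $G\geq0$ vanishing on solutions then gives $\min E_\epsi=0$ for all $\epsi$, while the value of \eqref{eq:oc} is positive. Separate convexity is thus unstable under perturbations of the dissipation.

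The obstruction has a quantitative form. If $\nabla\phi$ is $\Lambda$-Lipschitz continuous, we find a separately convex $G\leq\GD$ with $\GD/G$ at most exponential in $\Lambda T$. We show that exponential growth in $\Lambda$ is unavoidable, even for convex $\phi$ and a fixed, nearly quadratic $\psi$. For convex $\phi$ and $\psi=\|\cdot\|^2/2$, the loss is at most polynomial.

The Brezis-Ekeland-Nayroles principle was extended to semiconvex energies by {\sc Ghoussoub \& McCann} \cite{GM}, by means of exponential weights, and to monotone operators by {\sc Visintin} \cite{Vis}. For doubly nonlinear flows, {\sc Pinzi, Riva, \& Savar\'e} \cite{PRS} recently gained convexity by passing to spaces of measures, and {\sc Aubin-Frankowski, Sodini, \& Stefanelli} \cite{ASS} replaced the third unknown of \cite{Ste} by a scalar one in the metric setting. Both approaches enlarge the set of unknowns. We know of no earlier result showing that this can be necessary for a well-posed flow. The known pathologies of nonquadratic dissipation, such as nonuniqueness \cite{Col} and noncontraction \cite{OS}, concern stability. Our examples are stable, with a constant independent of $\omega$ and $\Lambda$.

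The positive result uses a weighted version of the dual gap function for variational inequalities \cite{Aus}. The negative one rests on the four-point configuration of {\sc Aumann \& Hart} \cite{AH} and {\sc Tartar} \cite{Tar}. Designing a potential around this configuration is familiar from the work of {\sc M\"uller \& \v Sver\'ak} \cite{MS}, and exponentially small directionally convex envelopes were found by {\sc Matou\v sek} \cite{Mat}. Our task is to realize the configuration by four entire trajectories of one well-posed Cauchy problem.

Section~\ref{sec:setup} fixes the assumptions and recalls the four-point configuration. The separately convex functional is built in Section~\ref{sec:pos}, and the counterexamples in Section~\ref{sec:neg}.

\section{Abstract setup}\label{sec:setup}

Throughout, $T>0$, and $H$ is a real separable Hilbert space whose scalar product and norm are written $(\cdot,\cdot)$ and $\|\cdot\|$. We abbreviate $L^p=L^p(0,T;H)$ and $H^1=H^1(0,T;H)$. The value of the positive constant $c$ may differ between occurrences.

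A {\it modulus} is a continuous concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(r)\geq r$. It is nondecreasing, and $\omega(r)/r$ is nonincreasing. We assume that $\psi:H\to[0,\infty)$ is continuous and that, for some $\nu>0$,
\begin{equation}\label{eq:psi}
\psi-\frac\nu2\|\cdot\|^2\ \text{ is convex},\qquad \psi\leq c\,(1+\|\cdot\|^2).
\end{equation}
The conjugate $\psi^*$ then has a Lipschitz continuous gradient. The energy has the form
\begin{equation}\label{eq:phi}
\phi(y)=\frac12\|A^{1/2}y\|^2+\varphi(y),\qquad \|\nabla\varphi(y)-\nabla\varphi(z)\|\leq\omega(\|y-z\|),
\end{equation}
where $A$ is selfadjoint and nonnegative, possibly unbounded, $\varphi\in C^1(H)$, and $\omega$ is a modulus. For $y_0\in D(A^{1/2})$, the set of states is
\[
Y=\{y\in H^1\cap L^2(0,T;D(A))\ :\ y(0)=y_0\}.
\]
Convergence and lower semicontinuity in $L^2\times Y$ always refer to sequences and to the strong $\times$ weak topology. The De Giorgi functional is
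\begin{equation}\label{eq:DG}
\GD(u,y)=\int_0^T\calD\dt,\qquad \calD=\psi(y')+\psi^*(\xi)-(\xi,y'),
\end{equation}
where $\xi=u-Ay-\nabla\varphi(y)$. By the chain rule, this agrees with \cite[Sec.~4.3]{PS}. We have $\calD\geq0$, and $\GD$ is a real-valued constraining functional on $L^2\times Y$.

We will use the vectors
\[
\lambda=(-3,-1,1,3),\qquad \mu=(-1,3,-3,1),\qquad \kappa=(1,-1,-1,1).
\]
Together with $(1,1,1,1)$, they form an orthogonal basis of $\Rz^4$. The following fact is classical \cite{AH,Tar}.

\begin{lemma}[Tartar's square]\label{lem:tartar}
Let $f:[-3,3]^2\to[0,\infty]$ be separately convex with $f(1,1)<\infty$. Then $f(1,1)\leq\max_i f(\mu_i,\lambda_i)$.
\end{lemma}

\begin{proof}
Separate convexity gives
\begin{align*}
2f(1,1)&\leq f(1,3)+f(1,-1), & 2f(1,-1)&\leq f(3,-1)+f(-1,-1),\\
2f(-1,-1)&\leq f(-1,-3)+f(-1,1), & 2f(-1,1)&\leq f(-3,1)+f(1,1).
\end{align*}
Hence $16f(1,1)\leq15\max_i f(\mu_i,\lambda_i)+f(1,1)$.
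\end{proof}

\section{A separately convex principle}\label{sec:pos}

We first show that \eqref{eq:osgood} is sufficient.

\begin{theorem}[Osgood energies, existence]\label{thm:pos}
Assume \eqref{eq:psi}, \eqref{eq:phi}, and \eqref{eq:osgood}. Then there is a functional $G:L^2\times Y\to[0,\infty)$ with the following properties.
\begin{itemize}
\item[1.] $G$ is separately convex and lower semicontinuous, $G\leq\GD$, and $G(u,y)=0$ if and only if $y\in S(u)$.
\item[2.] If $\omega(r)=\Lambda r$, then $G\geq\frac14\e^{-8\Lambda T/\nu}\GD$.
\item[3.] Let $F:L^2\times Y\to[0,\infty]$ be lower semicontinuous, finite only for $u$ in a compact subset of $L^2$, and finite at some pair with $y\in S(u)$. Then $E_\epsi$ has minimizers for all $\epsi>0$. As $\epsi\to0$, every sequence of minimizers has a subsequence converging to a solution of \eqref{eq:oc}.
\end{itemize}
\end{theorem}

\begin{proof}
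For a positive, nonincreasing, Lipschitz continuous weight $w$ on $[0,T]$, set
\[
G_w(u,y)=\sup_z\int_0^T w\,\Big(\psi(y')-\psi(z')+\big(Ay+\nabla\varphi(z)-u,\,y'-z'\big)\Big)\dt,
\]
where $z$ ranges over all functions in $H^1$ with $z(0)=y_0$. The term
\[
2\int_0^T w\,(Ay,y')\dt=w(T)\|A^{1/2}y(T)\|^2-w(0)\|A^{1/2}y_0\|^2-\int_0^T w'\|A^{1/2}y\|^2\dt
\]
is convex in $y$. For fixed $z$, the integral defining $G_w$ is hence the sum of a convex continuous function of $y$ and of $-\int_0^Tw\,(u,y'-z')\dt$. It follows that $G_w$ is separately convex and lower semicontinuous.

Write $\|x\|_w^2=\int_0^Tw\|x\|^2\dt$. Suppose that, for some $\alpha\geq0$,
\begin{equation}\label{eq:hardy}
\int_0^T w\,\omega(\|x\|)\,\|x'\|\dt\leq\frac\nu4\|x'\|_w^2+\alpha\qquad\forall x\in H^1\text{ with }x(0)=0.
\end{equation}
We claim that then
\begin{equation}\label{eq:sandwich}
\frac12\int_0^Tw\calD\dt-\alpha\leq G_w(u,y)\leq2\int_0^Tw\calD\dt+\alpha.
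\end{equation}
Indeed, let $v=\nabla\psi^*(\xi)\in L^2$. The expression multiplying $w$ in $G_w$ equals
\[
\calD-\big(\psi(z')+\psi^*(\xi)-(\xi,z')\big)+\big(\nabla\varphi(z)-\nabla\varphi(y),\,y'-z'\big).
\]
By uniform convexity, the middle bracket is at least $\frac\nu2\|z'-v\|^2$, and it vanishes if $z'=v$. Likewise, $\calD\geq\frac\nu2\|y'-v\|^2$. We bound the last term by \eqref{eq:hardy} with $x=y-z$. The choice $z'=v$ gives the lower bound in \eqref{eq:sandwich}. The upper bound follows from
\[
\frac\nu4\|y'-z'\|^2\leq\frac\nu2\|z'-v\|^2+\calD.
\]

Ad 1 and 2, for $\omega(r)=\Lambda r$. Let $w(t)=\e^{-8\Lambda t/\nu}$. If $x(0)=0$, then
\[
0\leq w(T)\|x(T)\|^2=\int_0^Tw\Big(2(x,x')-\frac{8\Lambda}\nu\|x\|^2\Big)\dt,
\]
so that $\Lambda\|x\|_w\leq\frac\nu4\|x'\|_w$. Thus \eqref{eq:hardy} holds with $\alpha=0$, and we take $G=G_w/2$.

Ad 1, in general. For $s\in(0,1]$, let $\rho$ solve $\rho'=16\,\omega(\rho)/\nu$ with $\rho(T)=s$. By \eqref{eq:osgood}, $\rho$ stays positive on $[0,T]$. Put $k=\omega(\rho)/\rho$ and $w=w_s=\omega(s)/\omega(\rho)$. This is an admissible weight with $w\geq1$. If $x(0)=0$, then
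\[
0\leq\omega(s)\frac{\|x(T)\|^2}{\rho(T)}=\int_0^Tw\Big(2k\,(x,x')-\frac{16}\nu k^2\|x\|^2\Big)\dt,
\]
whence $\|kx\|_w\leq\frac\nu8\|x'\|_w$. Moreover, $\omega(\|x\|)\leq k\|x\|+\omega(\rho)$ and
\[
\int_0^Tw\,\omega(\rho)\|x'\|\dt\leq\frac\nu8\|x'\|_w^2+\frac{2\omega(s)}\nu\int_0^T\omega(\rho)\dt\leq\frac\nu8\|x'\|_w^2+\frac{s\,\omega(s)}8 .
\]
This proves \eqref{eq:hardy} with $\alpha=\alpha_s=s\,\omega(s)/8$. The functional
\[
G=\sup_{0<s\leq1}\frac{(G_{w_s}-\alpha_s)^+}{2w_s(0)}
\]
is separately convex and lower semicontinuous. By \eqref{eq:sandwich},
\[
\frac{(\GD-4\alpha_s)^+}{4w_s(0)}\leq G\leq\GD\qquad\forall s\in(0,1].
\]
As $\alpha_s\to0$ for $s\to0$, the functionals $G$ and $\GD$ have the same zeros.

Ad 3. In both cases, a bound on $G$ implies a bound on $\GD$. From \eqref{eq:psi} we get, for all $t\in[0,T]$,
\[
\frac1c\int_0^t\big(\|y'\|^2+\|\xi\|^2\big)\leq c+\GD(u,y)+\frac12\|A^{1/2}y_0\|^2+\int_0^t\big(u-\nabla\varphi(y),y'\big).
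\]
Since $\nabla\varphi$ grows at most linearly, the Gronwall Lemma bounds $y'$, $\xi$, and hence $Ay$ in $L^2$. The sublevels of $E_\epsi$ are therefore sequentially compact, and minimizers exist. Let $F_0<\infty$ be the infimum in \eqref{eq:oc}. Minimizers of $E_\epsi$ satisfy $F\leq F_0$ and $G\leq\epsi F_0$. A subsequence thus converges, and its limit satisfies $F\leq F_0$ and $G=0$.
\end{proof}

\subsection{Gradient flows}\label{sec:gf}
For later comparison, we check that convex gradient flows need no exponential factor. Let $\psi=\|\cdot\|^2/2$, $A=0$, and $\omega(r)=\Lambda r$, and let $\phi$ be convex. The operator $Px=x'+\Lambda^2(T-t)x$ maps $\{x\in H^1:x(0)=0\}$ onto $L^2$. With norms and products taken in $L^2$, we have
\[
(x',Px)=\|x'\|^2+\frac{\Lambda^2}2\|x\|^2,\qquad \|x'\|\leq\|Px\|\leq(1+\Lambda T)^2\|x'\|.
\]
For $y,z\in Y$ and $x=y-z$, the monotonicity and Lipschitz continuity of $\nabla\phi$ give
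\[
\frac12\|x'\|^2\leq\big(x'+\nabla\phi(y)-\nabla\phi(z),Px\big)\leq(1+\Lambda T)\|Px\|^2.
\]
Since $\GD=\frac12\|y'+\nabla\phi(y)-u\|^2$, the separately convex functional
\[
G(u,y)=(1+\Lambda T)^{-4}\sup_{z\in Y}\big(z'+\nabla\phi(z)-u,P(y-z)\big)
\]
satisfies $\frac12(1+\Lambda T)^{-5}\GD\leq G\leq\GD$.

\section{Failure of separate convexity}\label{sec:neg}

We now show that neither \eqref{eq:osgood} nor the exponential factor can be dropped from Theorem~\ref{thm:pos}. In this section $A=0$ and $y_0=0$.

\begin{theorem}[Nearly quadratic dissipation, nonexistence]\label{thm:neg}
Let $\delta\in(0,1/2]$ and $T>0$. There exist a Euclidean space $H$ of dimension $O(\delta^{-4})$, a function $\psi\in C^1(H)$ with
\[
\psi(0)=0,\qquad\nabla\psi(0)=0,\qquad\Lip(\nabla\psi-\mathrm{id})\leq\delta,
\]
and a number $b>0$, all depending only on $\delta$, as well as constants $c,\Lambda_0\geq1$ depending only on $\delta$ and $T$, such that the following holds.

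Let $\omega$ be a modulus violating \eqref{eq:osgood}, or let $\omega(r)=\Lambda r$ with $\Lambda\geq\Lambda_0$. Then there are a convex $\phi\in C^1(H)$ of two-sided quadratic growth whose gradient has modulus $\omega$, a segment $U\subset L^\infty$, and a pair $(u_*,y_*)\in U\times Y$ such that, with
\[
F(u,y)=\|u-u_*\|_{L^2}^2+\|y-y_*\|_{H^1}^2,
\]
we have:
\begin{itemize}
\item[1.] Problem \eqref{eq:flow} has a unique solution $S(u)$ for every $u\in L^2$, and
\[
\|S(u)'-S(\tilde u)'\|_{L^1}\leq c\,\|u-\tilde u\|_{L^1}\qquad\forall u,\tilde u\in L^2.
\]
\item[2.] If $\omega$ violates \eqref{eq:osgood}, then $\inf(F+\GD)>0$. Yet $G(u_*,y_*)=0$ for every separately convex $G:U\times Y\to[0,\infty]$ which vanishes on solutions and is finite at $(u_*,y_*)$.
\item[3.] If $\omega(r)=\Lambda r$, then $\inf(F+\GD)\geq1/c$. Yet $G(u_*,y_*)\leq c\,\e^{-b\Lambda T}$ for every separately convex $G$ on $U\times Y$ with $0\leq G\leq\GD$.
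\end{itemize}
\end{theorem}

Both $\GD(u_*,y_*)$ and the value of \eqref{eq:oc} are at least $\inf(F+\GD)$, whether or not the controls are restricted to $U$. In case 2, the pair $(u_*,y_*)$ therefore minimizes $E_\epsi$ for every $\epsi$ without solving \eqref{eq:flow}. In case 3, $\inf E_\epsi$ reaches half of the true value only if $\epsi$ is exponentially small in $\Lambda$.

The proof occupies Subsections~\ref{sec:diss}--\ref{sec:end}. We look for two lines
\begin{equation}\label{eq:lines}
u^s=\bar u+s\hat u,\qquad y^s=\bar y+s\hat y\qquad(s\in\Rz)
\end{equation}
such that $y^{\lambda_i}=S(u^{\mu_i})$ for $i=1,\dots,4$, and $\hat y\neq0$. We call $\bar y$ the {\it center} and $\hat y$ the {\it spread}.

The spread has to grow out of zero, although the convex energy pulls the four states together. To achieve this, we let $m$ coordinates contract one at a time. While one of them contracts, a perturbation of size $\eta$ of the dissipation can spread the others at Euclidean speed about $\eta^2$, that is, at speed $\eta^2/\sqrt m$ each. Over a full round every coordinate gains about $\eta^2\sqrt m$, which outweighs its contraction if $m$ is large.

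\subsection{The dissipation}\label{sec:diss}
Fix $\zeta\in C_c^\infty(-1,1)$ with $0\leq\zeta\leq1$ and $\zeta=1$ on $[-1/2,1/2]$. Let $\chi(s)=s\zeta(s)$ and, for $a\in\Rz^4$, let $h_a(s)=\sum_ia_i\zeta(s-\mu_i)$, so that $h_a=a_i$ near $\mu_i$. Since $\e<3$, the four intervals $\{-\lambda_is:1/\e\leq s\leq1\}$ are disjoint. Fix $g\in C_c^\infty(\Rz)$ which equals $\mu_i$ near the $i$-th of them.

Set $M=2\e^5$ and $W=100M$. Given $\eta\in(0,1/8]$, to be chosen below, let $m\geq4$ be the least integer with
\begin{equation}\label{eq:m}
(m-3)\,\frac{\eta^2}{\sqrt m}\geq2M,
\end{equation}
and put
\[
\gamma=\frac{\eta^3}m,\qquad L=\frac{20M^2\|\zeta'\|_\infty}\gamma,\qquad V=2L+2W.
\]
For $(p,q)\in\Rz^2$ define
\begin{align*}
\theta_1(p,q)&=-\eta\,g(p)\,\chi(q),\\
\theta_2(p,q)&=\gamma\,\chi\Big(\frac{\sqrt m\,p}\eta\Big)h_\lambda\Big(\frac q\eta\Big)+\frac\gamma2(p-V)^2\,\zeta\Big(\frac{p-V}W\Big)h_\kappa\Big(\frac q\eta\Big).
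\end{align*}
Both functions are smooth and compactly supported in $\{|q|<1\}$. With an absolute constant $C$,
\[
|D^2\theta_1|+|\partial_{pp}\theta_2|\leq C\eta,\qquad|\partial_{pq}\theta_2|\leq\frac{C\eta}{\sqrt m},\qquad|\partial_{qq}\theta_2|\leq\frac{C\eta}m .
\]
Let $H=\Rz^m\times\Rz$. For $j=1,\dots,m$ and $(p,q)\in H$, set
\[
\Theta_j(p,q)=\theta_1(p_j,q)+\sum_{k\neq j}\theta_2(p_k,q).
\]
Since $\sum_{k\leq m}(|v_k|+|v_{m+1}|/\sqrt m)^2\leq2\|v\|^2$ for $v\in H$, the operator norm of $D^2\Theta_j$ is at most $C_0\eta$, where $C_0$ is absolute. We choose $\eta=\min\{1/8,\delta/(2C_0)\}$, so that $m=O(\delta^{-4})$. With $Q_j=2m+2j-1$, define
\begin{gather*}
R(p,q)=\sum_{\sigma\in2^\Zz}\sum_{j=1}^m\sigma^2\,\Theta_j\Big(\frac p\sigma,\frac q\sigma-Q_j\Big),\\
\psi^*(p,q)=\frac12\|(p,q)\|^2+R(p,q).
\end{gather*}
The terms of $R$ are supported in the pairwise disjoint slabs $\{|q/\sigma-Q_j|<1\}$. Hence $R$ is smooth for $q\neq0$, with $|R|\leq cq^2$, $\|\nabla R\|\leq c|q|$, and $\|D^2R\|\leq\delta/2$. It follows that $R\in C^1(H)$ and $\Lip(\nabla R)\leq\delta/2$. In particular, $\psi^*$ is uniformly convex. We let $\psi$ be its conjugate. From $\nabla\psi-\mathrm{id}=-\nabla R\circ\nabla\psi$ we get $\Lip(\nabla\psi-\mathrm{id})\leq\delta$. Moreover, $\psi(0)=0$ and $\nabla\psi(0)=0$.

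Fix $\sigma\in2^\Zz$ and $j$. For $p^1,\dots,p^4\in\Rz^m$, consider the four forces and the normalized velocities
\begin{equation}\label{eq:forces}
P^i=\sigma\,(p^i,\,Q_j+\eta\mu_i),\qquad v^i=\sigma^{-1}\nabla\psi^*(P^i).
\end{equation}
We have $\partial_q\theta_2(\cdot,\eta\mu_i)=0$ and $\chi'(\eta\mu_i)=1$. The definitions thus yield three rules.
\begin{itemize}
\item[(a)] If $p_j^i=-\lambda_is$ with $s\in[1/\e,1]$, then $v_j^i=-\lambda_is$ and $v_{m+1}^i=Q_j$.
\item[(b)] Let $k\leq m$, $k\neq j$. If $p_k^i=0$, then $v_k^i=\lambda_i\eta^2/\sqrt m$. If $p_k^i=1$, then $v_k^i=1$.
\item[(c)] Let $k\leq m$, $k\neq j$. If $|p_k^i-V|\leq W/2$, then $v_k^i=V+(1+\gamma\kappa_i)(p_k^i-V)$.
\end{itemize}

\subsection{Well-posedness}
Our energies have the form
\begin{equation}\label{eq:energy}
\phi(y)=\sum_{j=1}^m\Phi_j(y_j)+\frac14\big((\|y\|-1)^+\big)^2,
\end{equation}
where each $\Phi_j\in C^1(\Rz)$ is convex and has a bounded derivative. The last term is convex, has a $\frac12$-Lipschitz gradient, and vanishes on the unit ball. It only serves to give $\phi$ quadratic growth.

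\begin{lemma}[Stability]\label{lem:stab}
Assertion 1 of Theorem~\ref{thm:neg} holds for every energy \eqref{eq:energy}, with $c$ depending only on $m$ and $T$.
\end{lemma}

\begin{proof}
The equation reads $y'=\nabla\psi^*(u-\nabla\phi(y))$. Its right-hand side is continuous and of linear growth, so Carath\'eodory's theorem provides a solution in $Y$.

Let $y$ and $\tilde y$ be solutions for $u$ and $\tilde u$. Set $x=y-\tilde y$, $f=\|u-\tilde u\|+\|x\|$, and $d_j=\Phi_j'(y_j)-\Phi_j'(\tilde y_j)$. For $j\leq m$, the function $\partial_{p_j}\psi^*$ depends only on $(p_j,q)$, is $2$-Lipschitz continuous, and increases in $p_j$ with slope at least $1/2$. Also $d_jx_j\geq0$, and $d_j=0$ where $x_j=0$. Therefore, almost everywhere,
\[
|x_j|'\leq-\frac12|d_j|+2f,\qquad\|x'\|\leq2\sum_{j\leq m}|d_j|+2f.
\]
The function $X=6\sum_{j\leq m}|x_j|+|x_{m+1}|$ hence satisfies
\[
X'+\sum_{j\leq m}|d_j|\leq(12m+2)\big(\|u-\tilde u\|+X\big).
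\]
By the Gronwall Lemma, $\sup X$ and $\int_0^T\sum_j|d_j|\dt$ are at most $c\|u-\tilde u\|_{L^1}$. The same then holds for $\|x'\|_{L^1}$.
\end{proof}

\subsection{Four solutions}
The derivatives $\Phi_j'$ will be sums of rescaled copies of the {\it ramp}
\[
\beta(s)=\int_{-\infty}^s\zeta(r/L)\,\mathrm dr.
\]
Note that $0\leq\beta\leq2L$, that $\beta'=1$ on $[-3,3]$, and that $\beta'=0$ outside $[-L,L]$.

For $n\in\Zz$ let $r_n=2^{\lfloor n/m\rfloor}$. Suppose that we are given $N\in\Zz$ and numbers
\begin{equation}\label{eq:sigma}
\sigma_n\in2^\Zz\quad\text{with}\quad\sigma_{n+1}/\sigma_n\in\{1,2\},\qquad\sum_{n\leq0}\sigma_n<\infty .
\end{equation}
We consider consecutive time intervals, called {\it stages}. Stage $n$ has length $\tau_n=r_n/\sigma_n$, and stage $N$ ends at time $T$. Let $I$ be the union of the stages $n\leq N$. It may be unbounded.

\begin{lemma}[Four solutions]\label{lem:four}
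There are intervals $J_n=[a_n-Lr_n,a_n+Lr_n]\subset(0,\infty)$, with $J_n$ strictly to the left of $J_{n+m}$, such that the following holds for
\begin{equation}\label{eq:Phi}
\Phi_j'(s)=\sum_{\substack{n\leq N+1\\ n\equiv j\ (\mathrm{mod}\ m)}}\sigma_n\,\beta\Big(\frac{s-a_n}{r_n}\Big),\qquad\Phi_j(0)=0,
\end{equation}
and $\Phi(y)=\sum_{j\leq m}\Phi_j(y_j)$. There are bounded measurable $\bar u,\hat u:I\to H$ and Lipschitz continuous $\bar y,\hat y:I\to H$ such that, in the notation \eqref{eq:lines},
\begin{equation}\label{eq:four}
\nabla\psi\big((y^{\lambda_i})'\big)+\nabla\Phi(y^{\lambda_i})=u^{\mu_i}\quad\text{a.e. in }I,\qquad i=1,\dots,4.
\end{equation}
Moreover, $\|\hat y(T)\|\geq r_{N+1}$, and $\|y^{\lambda_i}\|\leq c_0r_n$ in stage $n$, where $c_0$ depends only on $\delta$.
\end{lemma}

\begin{proof}
We define the motion in all stages $n\in\Zz$ and discard those after $N$ at the end. In stage $n$, the force $\nabla\psi((y^{\lambda_i})')$ will be $P^i$ from \eqref{eq:forces}, with $\sigma=\sigma_n$ and $j\equiv n$ (mod $m$). Relation \eqref{eq:four} holds for suitable $\bar u,\hat u$ as soon as
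\begin{equation}\label{eq:orth}
\text{each coordinate of }\big(P^i+\nabla\Phi(y^{\lambda_i})\big)_{i=1}^4\text{ is orthogonal to $\lambda$ and $\kappa$ in }\Rz^4.
\end{equation}
For the last coordinate this is automatic.

We follow one coordinate $j\leq m$ through a {\it round} of stages $n,\dots,n+m-1$, where $n\equiv j$. It starts with center $a_n$ and spread $r_n$, and it ends with center $a_{n+m}$ and spread $r_{n+m}=2r_n$. Within any stage $l$, we use the {\it units of the stage}: lengths are divided by $r_l$, forces and velocities by $\sigma_l$, and time runs over $[0,1]$. Additive constants in $\Phi_j'$ do not affect \eqref{eq:orth}. In Steps 1--3 we specify which ramp is met, and in Step 4 we check that no other one is.

{\it Step 1: Contraction.} In stage $n$, the center stays at $a_n$ and the spread is $\e^{-t}$, in the units of the stage. The four positions lie on the linear part of ramp $n$, where $\Phi_j'$ equals $\lambda_i\e^{-t}$ plus a constant. We take $p_j^i=-\lambda_i\e^{-t}$. Then \eqref{eq:orth} holds, and rule (a) gives the right velocities. It also shows that the last coordinate has the same velocity $Q_j$ for all $i$. Accordingly, we set $\hat y_{m+1}=0$ and let $\bar y_{m+1}$ move with this velocity.

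{\it Step 2: Transport.} In stage $l=n+1$ the coordinate leaves ramp $k=n$, and in stage $l=n+m-1$ it enters ramp $k=n+m$. In the units of stage $l$, and with the origin at $a_k$, the ramp reads $B(s)=(\sigma_k/\sigma_l)\beta(r_ls/r_k)$. As $|k-l|=1$, we have
\[
0\leq B'\leq4,\qquad|B''|\leq8\|\zeta'\|_\infty/L.
\]
Let the center $x$ and the spread $z$ solve the globally Lipschitz system
\begin{equation}\label{eq:ode}
\begin{aligned}
x'&=V+\frac{1-\gamma^2}{4\gamma}\sum_i\kappa_iB(x+\lambda_iz),\\
z'&=-\frac{1-\gamma^2}{20-16\gamma}\sum_i\lambda_iB(x+\lambda_iz).
\end{aligned}
\end{equation}
When leaving, we prescribe $(x,z)(0)=(0,\e^{-1}r_k/r_l)$. When entering, we prescribe $(x,z)(1)=(0,r_k/r_l)$ and solve backwards.

For $z\geq0$, the second sum in \eqref{eq:ode} lies in $[0,80z]$, so that $-5z\leq z'\leq0$. In both cases we get $0<z\leq M$ on $[0,1]$. Since $\sum_i\kappa_i=\sum_i\kappa_i\lambda_i=0$, Taylor's formula bounds the absolute value of the first sum by $10M^2\sup|B''|$. By the choice of $L$, this gives $|x'-V|\leq1$. Define
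\[
p_j^i=V+\frac{x'-V+\lambda_iz'}{1+\gamma\kappa_i}.
\]
Then $|p_j^i-V|\leq2(1+15M)\leq W/2$, and rule (c) gives the right velocities $x'+\lambda_iz'$. These are all positive. From $(1+\gamma\kappa_i)^{-1}=(1-\gamma\kappa_i)/(1-\gamma^2)$, $\sum_i\lambda_i^2=20$, and $\sum_i\kappa_i\lambda_i^2=16$, we compute
\[
\sum_i\kappa_ip_j^i=-\frac{4\gamma}{1-\gamma^2}\,(x'-V),\qquad\sum_i\lambda_ip_j^i=\frac{20-16\gamma}{1-\gamma^2}\,z'.
\]
Thus \eqref{eq:ode} is precisely condition \eqref{eq:orth}.

{\it Step 3: Expansion.} In the original units, the spread is positive and at most $r_n$ at the end of stage $n+1$. Step 2 prescribes for it a value in $[2r_n,2Mr_n]$ at the start of stage $n+m-1$. In the $m-3$ stages in between no ramp is met, so that any $p_j^i$ independent of $i$ satisfies \eqref{eq:orth}. In each of these stages $l$, we take $p_j^i=0$ for a fraction $\vartheta$ of the time and $p_j^i=1$ for the rest. By rule (b), the spread grows by $\vartheta r_l\eta^2/\sqrt m$ and the center advances by $(1-\vartheta)r_l$. Since $r_l\geq r_n$, inequality \eqref{eq:m} allows us to choose $\vartheta\in[0,1]$ so that exactly the prescribed spread is reached.

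{\it Step 4: Position of the ramps.} The displacements of the center in Steps 1--3 do not depend on the numbers $a_k$. We define $a_{n+m}-a_n$ to be their sum. This makes the motion continuous, and $0<a_{n+m}-a_n\leq2m(V+1)r_n$. We can hence normalize by requiring $a_n\to0$ as $n\to-\infty$. Likewise, $\bar y_{m+1}$ advances by at most $4mr_n$ in stage $n$, and we let it tend to $0$ as $n\to-\infty$. The bound $\|y^{\lambda_i}\|\leq c_0r_n$ follows.

During Step 3, the center lies in $[a_n+(V-1)r_n,\,a_{n+m}-(V-1)r_n]$ and the spread is at most $2Mr_n$. As $V-1-6M>2L$, all four positions lie to the right of $J_n$ and to the left of $J_{n+m}$. These intervals are therefore ordered as claimed. They shrink to $0$ as $n\to-\infty$, so they lie in $(0,\infty)$. During Step 2, the positions move monotonically from $J_n$ into the gap, or from the gap into $J_{n+m}$. Hence no other ramp is met.

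Only ramps $n\leq N+1$ are met in $I$. The forces $P^i$ are bounded on $I$, and the $\Phi_j'$ are continuous and bounded by \eqref{eq:sigma}. Velocities and controls are thus bounded. Finally, the coordinate entering ramp $N+1$ has spread $r_{N+1}$ at time $T$.
\end{proof}

\subsection{Choice of the scales}\label{sec:end}
It remains to adapt the numbers $\sigma_n$ to the modulus.

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
For $r\in2^\Zz$, let $\tilde\omega(r)=\omega(1)$ if $r\geq1$, and define recursively
\[
\tilde\omega(r)=\min\Big\{\omega(r),\frac34\tilde\omega(2r)\Big\}\qquad\text{if }r<1.
\]
By concavity, $\tilde\omega(2r)/\tilde\omega(r)\in[4/3,2]$ for $r<1$. Put $c_1=(2\sqrt m\,(8L+1))^{-1}$, and let $\sigma_n$ be the largest power of $2$ not exceeding $c_1\tilde\omega(r_n)$. Then \eqref{eq:sigma} holds, and
\begin{equation}\label{eq:tau}
\tau_n\leq\frac{2r_n}{c_1\tilde\omega(r_n)}.
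\end{equation}
Take $N\leq-1$ with $c_0r_N\leq1$, and define $\phi$ by \eqref{eq:energy} and \eqref{eq:Phi}. The four curves of Lemma~\ref{lem:four} stay in the unit ball, so that \eqref{eq:four} holds with $\phi$ in place of $\Phi$. Note that $\nabla\phi(0)=0$.

Let us check the modulus. In \eqref{eq:Phi}, each dyadic value $r_n\leq1$ occurs at most once, and the intervals $J_n$ are disjoint. With $n$ ranging as in \eqref{eq:Phi}, we get for $h>0$
\[
|\Phi_j'(s+h)-\Phi_j'(s)|\leq2L\sum_{r_n\leq h}\sigma_n+h\sup_{r_n>h}\frac{\sigma_n}{r_n}\leq(8L+1)\,c_1\,\omega(h).
\]
Hence $\nabla\Phi$ has modulus of continuity $\omega/2$. As $\omega(r)\geq r$, the gradient $\nabla\phi$ has modulus $\omega$.

Ad 1. This is Lemma~\ref{lem:stab}.

For the other two assertions, we will define the lines \eqref{eq:lines} on $[0,T]$, with $y^s\in Y$ and $\|\hat y(T)\|\geq r_{N+1}$. We then set
\[
U=\{u^s:|s|\leq3\},\qquad(u_*,y_*)=(u^1,y^1).
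\]
Any $(u,y)\in L^2\times Y$ satisfies $y=S(u+\varrho)$, where $\varrho=\nabla\psi(y')+\nabla\phi(y)-u$ is the residual. The integrand $\calD$ is the first-order Taylor remainder of $\psi^*$ at $\nabla\psi(y')$ for the increment $-\varrho$. Thus
\begin{equation}\label{eq:res}
\frac14\|\varrho\|_{L^2}^2\leq\GD(u,y)\leq\|\varrho\|_{L^2}^2.
\end{equation}
We estimate $\|y(T)-y^3(T)\|$ by Lemma~\ref{lem:stab} and \eqref{eq:res}, and $\|y(T)-y^1(T)\|$ by means of $F$. Since $\|y^3(T)-y^1(T)\|\geq2r_{N+1}$, we obtain
\begin{equation}\label{eq:gap}
r_{N+1}^2\leq c\,\big(F(u,y)+\GD(u,y)+\GD(u^1,y^3)\big)\qquad\forall(u,y)\in L^2\times Y.
\end{equation}
Recall that $(1,3)=(\mu_4,\lambda_4)$.

Ad 2. For dyadic $r<1$ we have
\[
\frac r{\tilde\omega(r)}\leq\frac r{\omega(r)}+\frac23\,\frac{2r}{\tilde\omega(2r)}.
\]
Adding up finitely many of these inequalities and passing to the limit, we find for the sums over dyadic $r$
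\[
\sum_{r\leq1}\frac r{\tilde\omega(r)}\leq3\sum_{r\leq1}\frac r{\omega(r)}\leq6\int_0^1\frac{\mathrm dr}{\omega(r)}<\infty .
\]
By \eqref{eq:tau}, we may take $N$ so negative that $\sum_{n\leq N}\tau_n\leq T$. Then $I\subset(0,T]$, and $\bar y$ and $\hat y$ tend to $0$ at the left end of $I$. We extend $\bar u,\hat u,\bar y,\hat y$ by zero to $[0,T]$. This gives $y^{\lambda_i}=S(u^{\mu_i})$ for all $i$. In particular $\GD(u^1,y^3)=0$, and \eqref{eq:gap} yields $\inf(F+\GD)>0$. Lemma~\ref{lem:tartar}, applied to $f(s_1,s_2)=G(u^{s_1},y^{s_2})$, gives $G(u_*,y_*)=0$.

Ad 3. Now $\tilde\omega(r)=\Lambda r$ for dyadic $r\leq1$. All stages $n\leq N$ have the same length, which is at most $2/(c_1\Lambda)$, and $I=(-\infty,T]$. We fix $N$ in terms of $\delta$ only. The time $T/2$ belongs to a stage $n\leq-c_1\Lambda T/4$. Consequently,
\[
\|y^{\lambda_i}(T/2)\|\leq c_0\,\e^{-b\Lambda T},\qquad b=\frac{c_1\log2}{4m}.
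\]
On $[0,T/2]$, we replace $\bar u$ and $\hat u$ by zero, and $\bar y$ and $\hat y$ by the linear functions with the same values at $T/2$. The residuals of the four pairs vanish after time $T/2$, and they are bounded by $c\Lambda\e^{-b\Lambda T}$ before. By \eqref{eq:res},
\[
\GD(u^{\mu_i},y^{\lambda_i})\leq c\Lambda^2\e^{-2b\Lambda T}\leq c\,\e^{-b\Lambda T},\qquad i=1,\dots,4.
\]
Lemma~\ref{lem:tartar} gives the bound on $G(u_*,y_*)$. If $\Lambda_0$ is large enough, the last term in \eqref{eq:gap} can be absorbed into the left-hand side, and $\inf(F+\GD)\geq1/c$ follows.
\end{proof}

\subsection{Scope of the counterexample}
Let $\psi$ and $\phi$ be as in case 2 of Theorem~\ref{thm:neg}. Each of the following changes restores the existence of a constraining functional.

If $\psi$ is replaced by $\|\cdot\|^2/2$, then $G_{\rm BEN}$ is real-valued and separately convex. If convexity is asked in one variable only, one can take $\GD$ for the control, or $\|y-S(u)\|_{H^1}^2$ for the state. If the value $\infty$ is allowed, one can take the indicator function of the graph of the bijection $S$, as in the theory of bipotentials \cite{BSV}, but this does not relax the constraint. Finally, the functional of \cite{Ste} and \cite[Sec.~3.4]{PS} is real-valued here. It is convex in $y$, and jointly convex in $u$ and its third unknown. Theorem~\ref{thm:neg} shows that this unknown cannot be eliminated while keeping these properties.

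Condition \eqref{eq:osgood} is sharp for the class of all flows with a given modulus. It is not a criterion for an individual flow, as convex gradient flows show. The dissipation constructed above is of class $C^{1,1}$ but not $C^2$, and the dimension is large. We have not determined the threshold for smoother dissipations or for scalar equations.

\end{document}
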